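# Exact Convexification of Thrust-Limited Quadrotor Flight to a Point under Linear Rotor Drag and Unlimited Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that steering a quadrotor subject to linear, anisotropic rotor drag from any initial state as close as possible to a point, in a given time, is a convex problem. The collective thrust is bounded, while torques and body rates are unrestricted. The convexity appears when position and velocity are replaced by their inner products with each other and with the vertical. If the thrust limit exceeds the weight, the infimal time needed to come to a hover at the point follows by bisection. We then show that a semidefinite program with $n$ stages of fixed size computes the optimal miss distance to within $O(1/n)$. Finally, for positive drag coefficients, we determine exactly when a hover-capable vehicle can exceed its steady level top speed by rocking from side to side.

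## I. Introduction

### A. Motivation

Faessler, Franchi, and Scaramuzza [1] showed that a quadrotor remains differentially flat when linear rotor drag is included in its model. This gives the inputs that track a given fast trajectory. It does not tell us which trajectory is the fastest that the available thrust permits.

Without drag, a thrust limit is a convex constraint on the acceleration. With different drag coefficients along the body axes, the aerodynamic force depends on both the orientation and the velocity. The thrust limit is then a nonconvex constraint on the trajectory, even at low speed and even if the vehicle can turn arbitrarily fast.

In this work, we remove this nonconvexity exactly. We use the model of [1] with a bound on the collective thrust and no bound on the torque, and we prove the following.

1. For all drag coefficients, the flyable histories of altitude, squared distance to a point, and squared speed have a convex closure, which we describe by explicit conic constraints (Theorem 1).
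2. This yields the optimal miss distance for any flight duration. If the thrust limit exceeds the weight, it also yields the infimal time to hover at the point from any initial state (Theorem 2).
3. A semidefinite program of size $O(n)$ approximates the optimal miss distance to within $O(1/n)$ (Theorem 3).
4. For positive drag coefficients and a thrust limit above the weight, an explicit criterion decides whether steady flight attains the level top speed (Theorem 4).

### B. Related Work

The drag model of [1] is widely used in agile flight control [2]. Time-optimal maneuvers of a planar, drag-free quadrotor were computed from the maximum principle in [3]. Nonlinear programming was applied to time-optimal waypoint flight in [4], and recently in [5] with the drag model of [1]. The planner in [6] iterates on a thrust-limited point-mass model with drag. To our knowledge, no exact convex formulation with anisotropic drag has been given.

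The closest result in spirit is the lossless convexification of powered descent [7], which removes a nonconvex input constraint from a problem without aerodynamic forces. Orientation-dependent aerodynamic forces are usually handled by sequential convex programming, a local method [8].

Several of our tools are classical. The description of a rotationally symmetric mechanical system by inner products goes back to Lagrange; see [9]. The substitution that makes a controlled Lyapunov equation linear comes from [10] and is used in covariance steering [11]. Exactness of semidefinite relaxations in sufficiently many dimensions is studied in [12], and our rank reduction is of the type used in [13]. At zero thrust, our description of the admissible forces reduces to Mohr's circles. That unsteady flight can outperform steady cruise is known for aircraft [14].

Our contribution is to show that the thrust-limited forces of [1] form a convex set in these inner products, and that every solution of the resulting relaxation can be flown to arbitrary accuracy.

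## II. Nomenclature

The world frame has the basis $x_W,y_W,z_W$, and gravity $g>0$ acts along $-z_W$. We write $p$ and $v$ for position and velocity, $R=[x_B\ y_B\ z_B]$ for the orientation, and $\omega$ for the body rates. We set $e_z=(0,0,1)^\top$.

The Gram matrix $\operatorname{Gram}(a,b)$ is the $2\times2$ matrix of inner products of the vectors $a$ and $b$. We write $X\succeq0$ if $X$ is symmetric and positive semidefinite. The target point is the origin, and the initial state $(p_0,v_0)$ is arbitrary.

## III. Model

The dynamics of [1] are

$$\dot p=v,\tag{1}$$

$$\dot v=-gz_W+cz_B-RDR^\top v,\tag{2}$$

$$\dot R=R\hat\omega,\tag{3}$$

$$J\dot\omega=\tau-\omega\times J\omega-\tau_g-AR^\top v-B\omega.\tag{4}$$

Here $D=\operatorname{diag}(d_x,d_y,d_z)$ has nonnegative entries, $J$ is the inertia, $\tau$ is the torque input, $\tau_g$ is the gyroscopic torque, and $A,B$ are constant matrices.

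A *flight* is a smooth solution whose mass-normalized thrust satisfies $0\le c\le\bar c$, where $\bar c>0$. The bound applies to $c$ itself. This is the commanded thrust when the correction coefficient $k_h$ of [1] is zero, as in the tracking experiments there. Since $\tau$ is unrestricted, every smooth pair $(R,c)$ with values in $SO(3)\times[0,\bar c]$ defines a flight. We therefore regard $(R,c)$ as the input.

Let $\delta_x=d_x-d_z$, $\delta_y=d_y-d_z$, $\Delta=\max(|\delta_x|,|\delta_y|)$, and

$$\gamma=\dot v+gz_W+d_zv.\tag{5}$$

Then (2) states that $\gamma$ belongs to the compact set

$$\mathcal F(v)=\{cRe_z-R\operatorname{diag}(\delta_x,\delta_y,0)R^\top v:\ R\in SO(3),\ 0\le c\le\bar c\}.\tag{6}$$

Both $\mathcal F(v)$ and its convex hull are $\Delta$-Lipschitz in $v$ for the Hausdorff distance.

A *curve* is a Lipschitz pair $(p,v)$ on $[0,T]$ that satisfies (1) and starts at $(p_0,v_0)$. It is a *relaxed flight* if $\gamma\in\operatorname{conv}\mathcal F(v)$ almost everywhere. We use two standard facts, due to Filippov and Ważewski [15, Chs. 1–2].

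**(F1)** The relaxed flights form a compact set in the uniform norm. The curves with $\gamma\in\mathcal F(v)$ almost everywhere are dense in this set, and they are exactly the curves generated by measurable inputs.

**(F2)** If a curve satisfies $\operatorname{dist}(\gamma,\operatorname{conv}\mathcal F(v))\le\varepsilon$ almost everywhere, then some relaxed flight lies within uniform distance $C\varepsilon$ of it. The constant $C$ depends only on $T$ and $D$.

Since $SO(3)\times[0,\bar c]$ is connected, a measurable input is an $L^1$ limit of smooth inputs, which can be given prescribed values near $0$ and $T$. By Grönwall's inequality, the corresponding curves converge uniformly. Hence *the relaxed flights are exactly the uniform limits of flights*, and the initial orientation plays no role.

Relaxation alone does not make the constraint on $(v,\gamma)$ convex. Suppose that $\delta_x\ne0$, take $v=sx_W$ with any $s>0$, and pitch by an angle $\theta$ at full thrust. Then

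$$z_W^\top\gamma=\bar c\cos\theta+\delta_xs\sin\theta\cos\theta,$$

which exceeds $\bar c$ for small $\theta$ of the appropriate sign. Averaging $(v,\gamma)$ with its half-turn about the vertical gives $v=0$ and $\|\gamma\|>\bar c$, which is inadmissible. The case $\delta_y\neq0$ is analogous.

## IV. Hidden Convexity

In this section, we show that the relaxed flights become a convex set when they are described by the inner products of $z_W$, $p$, and $v$. We first treat the forces at one instant, and then the dynamics.

### A. Admissible Forces

Let $b_x=(1,-\delta_x)^\top$ and $b_y=(1,-\delta_y)^\top$. Define

$$\mathcal C=\{w_xb_xb_x^\top+w_yb_yb_y^\top+W:\ w_x,w_y\ge0,\ W\succeq0,\ W_{22}\le\bar c^2\}.\tag{7}$$

This set is convex. It is also closed, because $w_x$ and $w_y$ are bounded by the upper-left entry of the sum.

Let $\widehat{\mathcal C}$ be the convex set of symmetric matrices $N$ such that $N+\operatorname{diag}(0,s)\in\mathcal C$ for some $s\ge0$. Since $W_{22}$ can always be raised to $\bar c^2$, we have $N\in\widehat{\mathcal C}$ if and only if there are $w_x,w_y\ge0$ with

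$$\begin{aligned}(N_{12}+\delta_xw_x+\delta_yw_y)^2&\le\bar c^2(N_{11}-w_x-w_y),\\ N_{22}&\le\bar c^2+\delta_x^2w_x+\delta_y^2w_y.\end{aligned}\tag{8}$$

The first condition is a second-order cone constraint, and the second is linear.

**Lemma 1.** *For all $v,\gamma\in\mathbb R^3$, the following hold.*

*(a) $\gamma\in\mathcal F(v)$ if and only if $\operatorname{Gram}(v,\gamma)\in\mathcal C$.*

*(b) $\gamma\in\operatorname{conv}\mathcal F(v)$ if and only if $\operatorname{Gram}(v,\gamma)\in\widehat{\mathcal C}$.*

*(c) If $2\Delta\|v\|\le\bar c$, then $\mathcal F(v)$ is convex.*

*Proof.* (a) Let $\gamma$ be produced by $(R,c)$, and let $u=R^\top v$. Then $R^\top\gamma=(-\delta_xu_x,-\delta_yu_y,c)^\top$, so

$$\operatorname{Gram}(v,\gamma)=u_x^2\,b_xb_x^\top+u_y^2\,b_yb_y^\top+\begin{bmatrix}u_z\\c\end{bmatrix}\begin{bmatrix}u_z\\c\end{bmatrix}^{\top}\in\mathcal C.$$

Conversely, decompose $\operatorname{Gram}(v,\gamma)$ as in (7). Let $t\ge0$ be the largest number with $W-tb_xb_x^\top\succeq0$. It is finite, since $t\le W_{11}$. Replace $W$ by $W-tb_xb_x^\top$ and $w_x$ by $w_x+t$. This preserves the sum, does not increase $W_{22}$, and makes $W$ singular. Hence $W$ is the outer product of a vector $(u_z,c)^\top$ with itself, and we can choose its sign so that $0\le c\le\bar c$.

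Set $u_x=\sqrt{w_x}$ and $u_y=\sqrt{w_y}$. The vectors $u$ and $(-\delta_xu_x,-\delta_yu_y,c)^\top$ have the same Gram matrix as $v$ and $\gamma$. An orthogonal matrix $R$ therefore maps the first pair to the second. Two vectors span at most a plane, so we can take $\det R=1$. The input $(R,c)$ then produces $\gamma$.

(b) Let $\gamma=\sum_j\theta_j\gamma_j$ be a convex combination of points of $\mathcal F(v)$. By (a) and convexity,

$$\operatorname{Gram}(v,\gamma)+\operatorname{diag}(0,s)=\sum_j\theta_j\operatorname{Gram}(v,\gamma_j)\in\mathcal C,$$

where $s=\sum_j\theta_j\|\gamma_j\|^2-\|\gamma\|^2\ge0$.

Conversely, suppose that $\operatorname{Gram}(v,\gamma)+\operatorname{diag}(0,s)\in\mathcal C$ with $s\geq0$. Choose a unit vector $\nu$ orthogonal to $v$ and $\gamma$, and set

$$\gamma^\pm=\gamma\pm\sqrt s\,\nu.\tag{9}$$

Both vectors belong to $\mathcal F(v)$ by (a), and $\gamma$ is their midpoint.

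(c) The set $\mathcal F(0)$ is a ball, so let $v\ne0$. For $\gamma\in\mathcal F(v)$, put $\sigma=|u_z|/\|v\|\in[0,1]$. Then

$$\frac{|v^\top\gamma|}{\|v\|}\le\bar c\sigma+\Delta\|v\|(1-\sigma^2)\le\bar c\sigma+\bar c(1-\sigma)=\bar c.$$

The resulting bound also holds for every $\gamma\in\operatorname{conv}\mathcal F(v)$. The projection $\gamma_\parallel$ of such a $\gamma$ onto $v$ can therefore be produced with $z_B$ parallel or antiparallel to $v$. Now $\operatorname{Gram}(v,\gamma)$ lies on the segment between $\operatorname{Gram}(v,\gamma_\parallel)\in\mathcal C$ and the matrix $\operatorname{Gram}(v,\gamma)+\operatorname{diag}(0,s)\in\mathcal C$ given by (b). By (a), $\gamma\in\mathcal F(v)$. ∎

### B. Dynamics of the Inner Products

For a curve, define the $3\times3$ matrix $Y=[z_W\ \ p\ \ v]$, with initial value $Y_0$. Equations (1) and (5) read

$$\dot Y=Y\Lambda^\top+\gamma e_z^\top,\qquad\Lambda=\begin{bmatrix}0&0&0\\0&0&1\\-g&0&-d_z\end{bmatrix}.\tag{10}$$

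We call $X=Y^\top Y$ the *Gram history* of the curve. In particular, $X_{12}$ is the altitude, $X_{22}=\|p\|^2$, and $X_{33}=\|v\|^2$.

Now regard $X$ as an unknown, absolutely continuous, symmetric matrix function, and let $\eta(t)\in\mathbb R^3$ and $\rho(t)\in\mathbb R$ be measurable. We require, almost everywhere,

$$\dot X=\Lambda X+X\Lambda^\top+e_z\eta^\top+\eta e_z^\top,\qquad X(0)=Y_0^\top Y_0,\tag{11}$$

$$\begin{bmatrix}X&\eta\\\eta^\top&\rho\end{bmatrix}\succeq0,\tag{12}$$

$$\begin{bmatrix}X_{33}&\eta_3\\\eta_3&\rho\end{bmatrix}\in\widehat{\mathcal C}.\tag{13}$$

These constraints are convex. They also force $\eta$ and $\rho$ to be bounded on $[0,T]$, since (8) and (12) give

$$0\le\rho\le\bar c^2+\Delta^2X_{33},\qquad\eta_i^2\le\rho X_{ii}.\tag{14}$$

**Theorem 1.** *For the model of Section III, any initial state, and any duration $T$, the following are equivalent.*

*(i) There are $\eta,\rho$ such that $(X,\eta,\rho)$ satisfies (11)–(13).*

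*(ii) $X$ is the Gram history of a relaxed flight.*

*(iii) $X$ is a uniform limit of Gram histories of flights.*

*If these hold and $2\Delta\sqrt{X_{33}}\le\bar c$ on $[0,T]$, then $X$ is generated exactly by a measurable input $(R,c)$.*

The difficulty is that the matrix in (12) may have rank four, whereas $z_W,p,v,\gamma$ lie in three dimensions. The next lemma shows that lowering $\rho$ is enough to obtain a curve in $\mathbb R^3$.

**Lemma 2.** *Let $(X,\eta,\rho)$ satisfy (11) and (12), with $\eta$ and $\rho$ bounded. Then there is a curve with $Y^\top Y=X$ everywhere, and with $Y^\top\gamma=\eta$ and $\|\gamma\|^2\le\rho$ almost everywhere.*

*Proof.* For $\varepsilon>0$, let

$$X_\varepsilon(t)=X(t)+\varepsilon\,e^{t\Lambda}e^{t\Lambda^\top}.$$

This matrix is positive definite. It satisfies (12) and the differential equation in (11) with the same $\eta$ and $\rho$. The vector $k=X_\varepsilon^{-1}\eta$ is bounded on $[0,T]$, and the differential equation becomes

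$$\dot X_\varepsilon=(\Lambda+e_zk^\top)X_\varepsilon+X_\varepsilon(\Lambda+e_zk^\top)^\top.\tag{15}$$

By the polar decomposition, $Y_0=OX(0)^{1/2}$ for an orthogonal matrix $O$. Let $Y_\varepsilon$ solve

$$\dot Y_\varepsilon=Y_\varepsilon(\Lambda+e_zk^\top)^\top,\qquad Y_\varepsilon(0)=OX_\varepsilon(0)^{1/2}.$$

Then $Y_\varepsilon^\top Y_\varepsilon$ solves the linear equation (15) with initial value $X_\varepsilon(0)$, so it equals $X_\varepsilon$. Moreover, $Y_\varepsilon$ satisfies (10) with $\gamma_\varepsilon=Y_\varepsilon k$. By the Schur complement of (12),

$$Y_\varepsilon^\top\gamma_\varepsilon=\eta,\qquad\|\gamma_\varepsilon\|^2=\eta^\top X_\varepsilon^{-1}\eta\le\rho.$$

Along a sequence $\varepsilon\to0$, the functions $\gamma_\varepsilon$ converge weakly in $L^2$ to some $\gamma$. The bound $\|\gamma\|^2\le\rho$ persists, because it defines a closed convex set.

We have $Y_\varepsilon(0)\to Y_0$. By variation of constants and equicontinuity, $Y_\varepsilon$ converges uniformly to the solution $Y$ of (10) with input $\gamma$ and initial value $Y_0$. Passing to the limit gives $Y^\top Y=X$ and $Y^\top\gamma=\eta$. The first column of $Y$ is constantly $z_W$, and the other two form the required curve. ∎

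*Proof of Theorem 1.* Given a relaxed flight, set $\eta=Y^\top\gamma$ and $\rho=\|\gamma\|^2$. Then (11) follows from (10), the matrix in (12) is a Gram matrix, and (13) follows from Lemma 1(b). Thus (ii) implies (i).

Given (i), take the curve of Lemma 2. Its matrix $\operatorname{Gram}(v,\gamma)$ is obtained from the one in (13) by lowering the last entry, so it also belongs to $\widehat{\mathcal C}$. By Lemma 1(b), the curve is a relaxed flight. Thus (i) implies (ii).

Statements (ii) and (iii) are equivalent because the relaxed flights form the compact closure of the flights. The last assertion follows from Lemma 1(c) and (F1). ∎

Altitude limits, upper and lower speed limits, and the requirement to stay inside or outside a ball centered on the vertical through the target are all linear in $X$. They can be added to (11)–(13). The relaxed flight then satisfies them exactly, and flights satisfy them up to an arbitrarily small error.

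## V. Minimum-Time Flight

### A. Flight to a Point

For a weight $\kappa\ge0$, define the optimal miss distance

$$m_\kappa(T)=\inf_{\text{flights}}\sqrt{\|p(T)\|^2+\kappa\|v(T)\|^2}.$$

The choice $\kappa=0$ describes flying through the target, and $\kappa>0$ describes stopping there. Let $T^\star$ be the infimum of the durations of flights that end in hover at the origin, that is, with $p=v=\omega=0$, $R=I$, and $c=g$. If there is no such flight, set $T^\star=\infty$.

**Theorem 2.** *For the model of Section III and any initial state,*

$$m_\kappa(T)^2=\min\{X_{22}(T)+\kappa X_{33}(T):\ (X,\eta,\rho)\text{ satisfies (11)–(13)}\}.\tag{16}$$

*If $\bar c>g$, then $m_1(T)=0$ if and only if $T\ge T^\star$.*

Thus a finite $T^\star$ is found by bisection over a convex program with a linear objective.

*Proof.* Formula (16), including the existence of the minimum, follows from Theorem 1 and (F1).

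Let $\bar c>g$. The function $m_1$ is continuous, because flights can be restricted and extended and are uniformly Lipschitz on bounded time intervals. Once it vanishes, it remains zero, because a relaxed flight that ends at rest can be continued by hovering. It vanishes at the duration of every flight that ends in hover at the origin. Hence $m_1(T)=0$ for all $T\ge T^\star$.

Conversely, suppose that $m_1(T)=0$, and fix $\varepsilon>0$. By Section III, there is a sequence of flights on $[0,T]$ whose final states tend to zero and whose inputs equal $(I,g)$ near $T$. Continue them with this input on $[T,T+\varepsilon]$. There $\dot v=-Dv$, so their positions tend to zero in $C^2$ on that interval.

Multiply these positions by a fixed smooth cutoff that equals one near $T$ and zero near $T+\varepsilon$. For the resulting positions, let

$$\alpha=\dot v+gz_W+d_xv,\qquad\beta=\dot v+gz_W+d_yv,$$

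and apply the flatness formulas of [1] with zero heading:

$$x_B=\frac{y_W\times\alpha}{\|y_W\times\alpha\|},\quad y_B=\frac{\beta\times x_B}{\|\beta\times x_B\|},\quad z_B=x_B\times y_B,\quad c=z_B^\top\gamma.$$

They give $x_B^\top\alpha=0$, $y_B^\top\beta=0$, and $z_B^\top\gamma=c$, which are the three body components of (2).

Far enough along the sequence, $\alpha$, $\beta$, and $\gamma$ are uniformly close to $gz_W$. The formulas are then smooth and give $0<c<\bar c$. Near both ends of the interval we have $\dot v=-Dv$, and there they return $(R,c)=(I,g)$. We obtain a flight of duration $T+\varepsilon$ that ends in hover at the origin. Since $\varepsilon$ was arbitrary, $T^\star\le T$. ∎

### B. Sprints

The same argument covers a second task, which allows intermediate gates and a prescribed final velocity. Take $Y=[z_W\ \ y_W\ \ v]$ and set $\Lambda_{23}=0$. Equation (10) still holds, and the proofs of Lemma 2 and Theorem 1 are unchanged. Now $\dot p_z=X_{13}$ and $\dot p_y=X_{23}$, so the history $(p_y,p_z,\|v\|^2)$ is an affine function of $X$.

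**Corollary 1.** *Suppose that $x_W^\top v_0\ge0$, and impose any convex constraints on the history $(p_y,p_z,\|v\|^2)$. The supremum of the progress $p_x(T)-p_x(0)$ over the relaxed flights that satisfy them equals the supremum of the concave functional*

$$\int_0^T\sqrt{X_{33}-X_{13}^2-X_{23}^2}\,dt$$

*over the solutions of (11)–(13) that satisfy them.*

*Proof.* The integrand equals $|v_x|$, so the functional bounds the progress from above.

Conversely, realize a solution by a relaxed flight and replace $v_x$ by $|v_x|$. This leaves $X$ unchanged. It also leaves $\operatorname{Gram}(v,\gamma)$ unchanged almost everywhere: both vectors are reflected where $v_x<0$, and $\dot v_x=0$ almost everywhere on $\{v_x=0\}$. By Lemma 1(b), the new curve is a relaxed flight, and its progress equals the functional. ∎

The constraints may include any number of lateral and vertical windows at given times, and a final velocity with $v_x(T)\ge0$.

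### C. Recovering the Inputs

We return to $Y=[z_W\ p\ v]$. Wherever a solution $X$ is nonsingular, the three scalar gains $k=X^{-1}\eta$ give the trajectory through

$$\ddot p=(k_1-g)z_W+k_2p+(k_3-d_z)\dot p.$$

Singular $X$ is handled by the regularization in Lemma 2.

If $\gamma\in\mathcal F(v)$, the proof of Lemma 1(a) gives the orientation and thrust. Otherwise, the vehicle alternates rapidly between the two inputs that produce (9). We call this *rocking*. By Lemma 1(c), rocking is never needed at speeds up to $\bar c/(2\Delta)$. For the platform of [1], with $\bar c=4g$ and $D=\operatorname{diag}(0.544,0.386,0)\,\mathrm{s}^{-1}$, this speed is about $36\,\mathrm{m/s}$.

Even at lower speeds, an optimal orientation may jump. Smooth flights then approach the optimum without necessarily attaining it.

## VI. Computation

To obtain a finite problem, we hold $\gamma$ constant on $n$ intervals of length $h=T/n$, with nodes $t_j=jh$. Let

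$$M(s)=\exp\left(s\begin{bmatrix}\Lambda&e_z\\0&0\end{bmatrix}\right).$$

The unknowns are $4\times4$ matrices $G_0,\dots,G_{n-1}$ and $3\times3$ matrices $X_1,\dots,X_n$, with $X_0=Y_0^\top Y_0$. For each $j<n$, we require that:

- $G_j\succeq0$, and its lower-right $2\times2$ block belongs to $\widehat{\mathcal C}$;
- the upper-left $3\times3$ block of $G_j$ is $X_j$;
- the upper-left $3\times3$ block of $M(h)G_jM(h)^\top$ is $X_{j+1}$.

Let $m_{\kappa,n}(T)^2$ be the infimum of $(X_n)_{22}+\kappa(X_n)_{33}$. By (8), this is a semidefinite program with $O(n)$ variables and blocks of size at most four.

**Theorem 3.** *For the model of Section III, there is a constant $C$, depending only on $T,D,g,\bar c,\kappa$, and $\|v_0\|$, such that*

$$|m_{\kappa,n}(T)-m_\kappa(T)|\le C/n\qquad\text{for all }n\ge1.$$

*Proof.* Below, $C$ denotes varying constants of this kind.

*From flights to the program.* Take a relaxed flight. Its $v$ and $\gamma$ are bounded by $C$, by Grönwall's inequality. Let $\bar\gamma_j$ be the mean of $\gamma$ on $[t_j,t_{j+1}]$.

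We construct a second curve $(p',v')$ recursively. On this interval, we hold $\gamma'$ at the point of $\operatorname{conv}\mathcal F(v'(t_j))$ nearest to $\bar\gamma_j$. Since the distance to a convex set is a convex function,

$$\|\gamma'-\bar\gamma_j\|\le\Delta\big(\|v(t_j)-v'(t_j)\|+Ch\big).$$

Replacing $\gamma$ by its interval means changes its primitive by at most $Ch$. Therefore $\epsilon(t)=\max_{s\le t}\|v(s)-v'(s)\|$ satisfies

$$\epsilon(t)\le Ch+(\Delta+d_z)\int_0^t\epsilon(s)\,ds,$$

and the two curves stay within $Ch$ of each other. By Lemma 1(b), the Gram matrices of $(z_W,p',v',\gamma')$ at the nodes are feasible for the program. Hence $m_{\kappa,n}\le m_\kappa+Ch$.

*From the program to flights.* Take a feasible point, and interpolate it by

$$G(t)=M(t-t_j)\,G_j\,M(t-t_j)^\top,\qquad t_j\le t<t_{j+1}.$$

Its blocks $(X,\eta,\rho)$ satisfy (11) and (12), with $X$ continuous at the nodes. Lemma 2 gives a curve $(p,v)$ with Gram history $X$. We show that this curve is close to a relaxed flight.

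Write $G_j$ as the Gram matrix of four vectors in $\mathbb R^4$, and propagate them with $M$. We obtain vectors $\tilde z,\tilde p(t),\tilde v(t),\tilde\gamma$ with Gram matrix $G(t)$, and

$$\dot{\tilde v}=-g\tilde z-d_z\tilde v+\tilde\gamma,\qquad\|\tilde z\|=1,\qquad\|\tilde\gamma\|\le\bar c+\Delta\|\tilde v(t_j)\|.$$

The last bound follows from (8). The norm $\|\tilde v\|=\sqrt{X_{33}}$ is continuous across the nodes, so Grönwall's inequality bounds it by $C$. Consequently, $\|\tilde v(t)-\tilde v(t_j)\|\le Ch$.

For almost every $t$, form $\gamma^\pm$ as in (9), with $s=\rho-\|\gamma\|^2$. Each pair $(v(t),\gamma^\pm)$ has the same Gram matrix as $(\tilde v(t),\tilde\gamma)$. The span of $\tilde v(t)$, $\tilde\gamma$, and $\tilde v(t_j)$ has dimension at most three. For each sign, it can therefore be mapped by a linear isometry into $\mathbb R^3$ so that $\tilde v(t)\mapsto v(t)$ and $\tilde\gamma\mapsto\gamma^\pm$.

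Let $v^\pm$ be the image of $\tilde v(t_j)$. Then $\|v^\pm-v(t)\|\le Ch$, and $\operatorname{Gram}(v^\pm,\gamma^\pm)$ is the lower-right block of $G_j$. Lemma 1(b) gives $\gamma^\pm\in\operatorname{conv}\mathcal F(v^\pm)$. Thus both $\gamma^\pm$, and hence their midpoint $\gamma$, lie within $Ch$ of $\operatorname{conv}\mathcal F(v(t))$.

By (F2), a relaxed flight lies within $Ch$ of the curve. Hence $m_\kappa\le m_{\kappa,n}+Ch$. ∎

## VII. Top Speed

Multirotor performance is commonly estimated from steady flight; see, for example, [16]. For the level top speed, Lemma 1 decides when this is justified.

Let $V_s$ be the largest speed of level flight at constant velocity. Let $V$ be the supremum of $\limsup_{t\to\infty}\|p(t)\|/t$ over all flights on $[0,\infty)$ that are level on average, meaning that $p_z(t)/t\to0$. Set $d=\min(d_x,d_y)$.

**Theorem 4.** *In the model of Section III, let $d_x,d_y,d_z>0$ and $\bar c>g$. If*

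$$d_z>2d\qquad\text{and}\qquad\bar c^2(d_z-2d)>4g^2(d_z-d),\tag{17}$$

*then*

$$V=\frac{\bar c}{2\sqrt{d(d_z-d)}}>V_s.$$

*Otherwise, $V=V_s$.*

*Proof.* Let $f=\dot v+gz_W=\gamma-d_zv$, and define the closed convex set

$$\mathcal P=\left\{(E,F):\ \begin{bmatrix}E&d_zE\\d_zE&F+d_z^2E\end{bmatrix}\in\mathcal C\right\}.$$

By Lemma 1(a), its points are exactly the pairs $(\|v\|^2,\|f\|^2)$ that an input can produce with $v^\top f=0$. In particular, $(0,g^2)\in\mathcal P$.

*The largest value of $E$.* Let $v\neq0$, $u=R^\top v$, and $\sigma=u_z/\|v\|$. The condition $v^\top f=0$ reads $cu_z=u^\top Du$. It implies $0<\sigma\le1$ and

$$\|v\|\le\frac{\bar c\,\sigma}{d+(d_z-d)\sigma^2}.\tag{18}$$

Equality holds exactly when $c=\bar c$ and the in-plane part of $u$ lies along axes with drag coefficient $d$. Together with (8), this shows that $\mathcal P$ is compact.

If $d_z\le2d$, the right side of (18) is maximal only at $\sigma=1$, where equality gives $f=0$. If $d_z>2d$, it is maximal only at $\sigma^2=d/(d_z-d)$, where equality gives $f+dv=\tfrac12\bar c\,z_B$. Hence $\mathcal P$ has a unique point $(E_*,F_*)$ with the largest $E$. In the first case $F_*=0$, and in the second case

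$$E_*=\frac{\bar c^2}{4d(d_z-d)},\qquad F_*=\frac{\bar c^2}4-d^2E_*=\frac{\bar c^2(d_z-2d)}{4(d_z-d)}.$$

Condition (17) is therefore equivalent to $F_*>g^2$.

*The two top speeds.* We claim that

$$V_s^2=\max\{E:(E,g^2)\in\mathcal P\},\qquad V^2=\max\{E:(E,F)\in\mathcal P,\ F\ge g^2\}.\tag{19}$$

The first formula holds because steady flight has $f=gz_W$.

For the second, take a flight that is level on average. Its velocity is bounded, since $D$ is positive definite. Writing $\langle\cdot\rangle$ for the mean over $[0,t]$, we have

$$\langle v^\top f\rangle=\frac1t\Big[\tfrac12\|v\|^2+gp_z\Big]_0^t\to0,\qquad\langle\|f\|^2\rangle\ge\|\langle f\rangle\|^2\to g^2.$$

The mean of $\operatorname{Gram}(v,\gamma)$ belongs to $\mathcal C$. Every limit point $(E,F)$ of $(\langle\|v\|^2\rangle,\langle\|f\|^2\rangle)$ thus belongs to $\mathcal P$ and satisfies $F\ge g^2$. Since $\|\langle v\rangle\|^2\le\langle\|v\|^2\rangle$, this proves the upper bound on $V$.

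Conversely, let $(E,F)\in\mathcal P$ with $F\ge g^2$. By Lemma 1(b), motion at the constant velocity $\sqrt E\,x_W$ is a relaxed flight. On each interval $[j,j+1]$, choose a smooth input that, started from this velocity, keeps within $1/(j+1)$ of it. Take these inputs equal to $(I,g)$ near the integers, so that they join smoothly.

Two velocities driven by the same input approach each other exponentially, at a rate of at least $\min(d_x,d_y,d_z)$. The joined input therefore gives $v(t)\to\sqrt E\,x_W$ from any initial state. This proves (19).

*Comparison.* If $F_*>g^2$, then $V^2=E_*$, and $V_s^2<E_*$ by uniqueness of $(E_*,F_*)$. If $F_*\le g^2$, take any $(E,F)\in\mathcal P$ with $F\ge g^2$. The segment joining it to $(E_*,F_*)$ lies in $\mathcal P$ and contains a point $(E',g^2)$ with $E'\ge E$. Hence $V=V_s$. ∎

Under (17), the top speed is approached at full thrust by rocking between the two forces

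$$f=gz_W\pm\sqrt{F_*-g^2}\,y_W.$$

The gain over steady flight has no universal bound. Indeed, $f=0$ forces $\|v\|\le\bar c/d_z$, and $\mathcal P$ does not depend on $g$. For $d_z>2d$, compactness therefore gives

$$\liminf_{g/\bar c\to0}\frac{V}{V_s}\ge\frac{d_z}{2\sqrt{d(d_z-d)}},$$

and the right side grows without bound with $d_z/d$.

## VIII. Comparison to Other Planning Methods

The methods in [3]–[5] account for limits on the rotational motion, which we do not. They rely on necessary conditions or local optimization. For a vehicle that obeys (2) and the thrust bound, $T^\star$ remains a lower bound under any further constraints. It is also the limit of the infimal times as a torque bound is raised, because every flight on a compact interval has bounded torque.

Point-mass planners such as [6] make the same idealization of fast rotation and handle general sequences of waypoints. For a single target with free or zero final velocity, Theorem 2 gives the global optimum with the orientation dependence of the drag kept exactly.

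In [7], the relaxation enlarges the input set. Here that step is insufficient, as the example in Section III shows, and the state must be replaced as well. In return, Theorem 1 realizes every solution of the convex constraints, whether it is optimal or not.

Our proof uses that $Y$ has only three columns. A prescribed horizontal arrival direction, or a second waypoint off the vertical through the target, generally requires a fourth. Apart from the sprints of Corollary 1, we make no claim about such tasks. We also make no claim about quadratic or thrust-dependent drag.

## IX. Conclusion

We proved that, under linear rotor drag, bounded collective thrust, and unlimited torque, the closure of the set of quadrotor flights is convex in the inner products of position, velocity, and the vertical. For a vehicle whose thrust limit exceeds its weight, this reduces minimum-time flight to hover at a point to a bisection over convex programs. Their values are approximated by semidefinite programs at a guaranteed rate. For positive drag coefficients, the same convexity gives a sharp criterion for when steady level flight is fastest. Whether an exact convex formulation exists for general sequences of waypoints, or with bounded body rates, is left open.
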